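# Tight Inner Iteration Complexity of Augmented Coordinate Descent with a Fixed Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

The AL-CD method of Yen, Zhong, Hsieh, Ravikumar and Dhillon solves a Linear Program (LP) by running coordinate descent on an augmented Lagrangian whose slack variables have been eliminated. Its analysis asks for order $\gamma\log(1/\epsilon)$ passes per multiplier update, where $1/\gamma$ is the linear rate per pass on the subproblem. We show that, for a fixed penalty and a fixed number of passes, the logarithm can be removed but the factor $\gamma$ cannot. For every sufficiently large $K$, we construct a two-variable LP with $\gamma=O(K)$ on which $K$ passes per update never converge, with Newton or exact coordinate steps, whichever permutation each pass uses. Under uniform sampling, the failure lasts for $\exp(\Omega(\sqrt K))$ updates with high probability. A second family, with three variables, makes exact cyclic minimization diverge exponentially for any prescribed number of passes and any prescribed damping of the multiplier step. In particular, two-block ADMM on the slack-eliminated augmented Lagrangian can diverge on an LP.

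## 1 Introduction

The cost of an Augmented Lagrangian Method (ALM) depends on how much work separates two multiplier updates. Yen et al. [1] combine ALM with Coordinate Descent (AL-CD) for Linear Programming. They minimize out the slack variables and treat the resulting piecewise quadratic function by single-variable Newton steps with line search. If a step contracts the expected subproblem gap by $1-1/(\gamma n)$, their Theorem 3 prescribes order $\gamma n\log(1/\epsilon)$ steps per update, and hence $O(\log^2(1/\epsilon))$ steps overall. The first phase of their solver, however, limits each subproblem to the cost of a constant number of passes. Since $\gamma$ is unknown and can be very large, it matters whether such a short inner loop can be justified.

There are reasons to hope so. With equality constraints and two blocks, one exact pass per update is ADMM, which converges regardless of conditioning [2]. Randomized block methods with fixed proximal weights need only shrink the multiplier step by the sampling fraction [3]. For equality-constrained quadratic programs, Cipolla and Gondzio [4] show that a bounded, instance-dependent number of sweeps is enough, and they observe that extra sweeps repair multi-block ADMM in experiments.

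On the other hand, the negative results closest to ours concern a single sweep over three blocks. Chen, He, Ye and Yuan [5] give a divergent linear system. Xu and Wang [6] give a counterexample whose third constraint block is the identity, which is the form obtained when the slack is a separate block. He, Xu and Yuan [7] ask how ADMM extends to coupled inequalities and obtain convergent schemes by adding a correction step. These results do not decide what happens when the slack is re-optimized within every step, or when many sweeps are allowed.

In this work we show that the worst-case inner budget of fixed-penalty AL-CD is $\Theta(\gamma)$ passes. The lower bound holds with two variables and five constraints, so no budget depending only on the size of the LP is safe. It covers the step rule of [1] and the random permutations used in its implementation. For uniform sampling it holds over a superpolynomial number of updates. We also show that slack-eliminated two-block ADMM can diverge exponentially, for any prescribed number of sweeps and any prescribed damping. To our knowledge both negative results are new. The matching upper bound adapts the potential argument of Hong and Luo [8]; see also [9, 10] for fixed inner budgets.

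## 2 Linear Program and Truncated AL-CD

Consider
$$\min_{x\in\mathbb R^n} c^Tx\quad \text{s.t.}\quad A_Ix\le b_I,\quad A_Ex=b_E,\quad x_j\ge0\ \ (j\le n_b).\tag{1}$$
For a fixed penalty $\eta>0$ and multipliers $y$, eliminating the slacks gives the subproblem objective
$$\hat F(x)=c^Tx+\frac\eta2\big\|[A_Ix-b_I+y_I/\eta]_+\big\|^2+\frac\eta2\big\|A_Ex-b_E+y_E/\eta\big\|^2 .$$
An inequality is *active* if its entry inside $[\cdot]_+$ is positive. Our examples have only free variables. We consider two rules for updating coordinate $j$.

**Newton rule** (Algorithm 2 of [1]). Let $g=\nabla_j\hat F$, and let $H$ be the second derivative contributed by the equalities and active inequalities. Take the first step $d=-\beta^rg/H$, $r=0,1,\dots$, that lowers $\hat F$ by at least $\sigma|g||d|$. Here $\sigma\in(0,1/2]$ and $\beta\in(0,1)$. For a sign-constrained variable, the Newton direction is first truncated at the bound.

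**Exact rule.** Minimize $\hat F$ over $x_j$.

---
**Algorithm 1** AL-CD with budget $K$ and damping $\tau\in(0,1]$

**repeat**
1. Starting from the current $x$, make $Kn$ coordinate steps on $\hat F$.
2. Set $\tilde y_I=[y_I+\eta(A_Ix-b_I)]_+$ and $\tilde y_E=y_E+\eta(A_Ex-b_E)$.
3. Update $y\leftarrow(1-\tau)y+\tau\tilde y$.

---

The method of [1] has $\tau=1$. The coordinates are either sampled uniformly and independently, or visited in $K$ *passes*, each a permutation of $[n]$.

We call $\gamma$ a *rate constant* if a step on a uniformly random coordinate satisfies
$$\mathbb E[\hat F(x^+)]-\hat F^*\le\Big(1-\frac1{\gamma n}\Big)\big(\hat F(x)-\hat F^*\big).\tag{2}$$
Theorem 1 of [1] estimates such a constant through Hoffman's bound. Our results are stated in terms of (2) itself, and that estimate may be larger.

A constraint has *weight* $\rho$ if both of its sides are multiplied by $\sqrt\rho$.

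## 3 Inner Iteration Complexity

All proofs are in the appendix.

### 3.1 Lower Bound with Two Variables

Put $h=10^{-3}$, $R=\lceil10^9/\sigma\rceil$, $\rho=RK$ and $s=\lceil K^{3/4}\rceil$. Consider the LP with $c=0$ and constraints
$$\begin{aligned}2x_1-x_2&=0&&\text{(weight 1)},\\ |x_2-(1-3h)x_1|&\le3h&&\text{(weight }\rho),\\ |x_2-(1+h)x_1|&\le h&&\text{(weight }s).\end{aligned}\tag{3}$$
For $n>2$, add the equalities $x_j=0$, $j\ge3$. The origin satisfies the inequalities strictly, and the only optimal multiplier is $y=0$.

**Theorem 1** (Lower Bound). *There are $K_0,C,c_0>0$, depending only on $\sigma,\beta$, such that the following holds for all $K\ge K_0$, $n\ge2$, $\eta>0$ and either step rule. Program (3) has a rate constant $\gamma\le CK$ valid for all $x$ and $y$. Run Algorithm 1 on it with budget $K$ and $\tau=1$, from $x^0=(1,1,0,\dots,0)$ and $y^0=0$.*

*(a) If every pass is a permutation, chosen in any way, then neither $x^t$ nor $y^t$ converges, and for every $t$,*
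$$\|A_Ex^t-b_E\|_\infty>0.4\quad\text{or}\quad\|y^t\|_\infty\ge2\eta.\tag{4}$$

*(b) Under uniform sampling, (4) holds for all $t\le T$ with probability at least $1-Te^{-c_0\sqrt K}$.*

By (4), at least one of any two consecutive multipliers is at distance $0.2\eta$ or more from the dual optimum.

The inequalities in (3) form a thin parallelogram, and coordinate descent zigzags along its boundary at a speed inversely proportional to the weight of the edge. From either tip, the iterate starts toward the equality constraint on a heavy edge. The multiplier builds up during this delay, as in integrator windup in control. It then drives the iterate quickly along a light edge to the other tip, where the process repeats.

### 3.2 Exponential Divergence with Two Blocks

With a third variable the oscillation can grow without bound. Consider
$$\min\ x_2-x_3\quad\text{s.t.}\quad x_1=0,\qquad x_3\le x_1\le x_2\ \ (\text{weight }\rho),\qquad x_3\le2x_1\le x_2.\tag{5}$$
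Its unique solution is the origin. Here $\hat F$ is separable in $x_2$ and $x_3$, so an exact pass in the order $1,2,3$ is one sweep over the two blocks $x_1$ and $(x_2,x_3)$.

**Theorem 2** (Divergence). *Let $K\ge1$, $\tau\in(0,1]$, $\eta>0$ and $\rho\ge4000K/\tau$. Run Algorithm 1 on (5) with the exact rule in the cyclic order $1,2,3$, from $x^0=(X,2X,X)$ and $y^0=0$. Every block minimizer is unique. If $X$ is sufficiently large, then $\|(x^t,y^t)\|$ tends to infinity at an exponential rate.*

For $K=\tau=1$ this is two-block ADMM on the slack-eliminated augmented Lagrangian. The choice $\rho=64^2$ gives a divergent instance with integer coefficients of size at most $64$.

### 3.3 Matching Upper Bound

**Theorem 3** (Upper Bound). *Suppose (1) has an optimal solution and (2) holds throughout the run. Use uniform sampling, $\tau=1$ and $K\ge4\gamma$. After $T=O(\log(1/\epsilon))$ updates, $y^T$ is within $\epsilon$ of the dual optimal set with probability at least $1-p$. The hidden constant depends on the LP, $\eta$, the initial point and $p$.*

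Thus the inner iteration count of [1] can be lowered to $\lceil4\gamma\rceil n$, and Theorem 1 shows that it cannot be lowered to $o(\gamma)\,n$.

## 4 Practical Issues

### 4.1 Row Scaling

For an integer $\rho$, a row of weight $\rho$ can be replaced by $\rho$ unweighted copies without changing the primal iterates. The examples therefore do not depend on rows of very different norms. In this form, (5) has $O(K/\tau)$ rows with entries in $\{0,\pm1,\pm2\}$.

### 4.2 Scope of the Lower Bounds

Both examples use steps whose length depends on which inequalities are active. They do not cover the conservative fixed step used to simplify the proofs in the appendix of [1]. They also keep $\eta$ and $K$ fixed, so they do not apply to the second phase of that solver, which raises the penalty and the inner precision. They show that some safeguard of this kind is needed.

For uniform sampling we prove failure only over the stated horizon, and do not exclude eventual convergence. We have not optimized the constants.

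## References

[1] I. E. H. Yen, K. Zhong, C.-J. Hsieh, P. Ravikumar and I. S. Dhillon. Sparse linear programming via primal and dual augmented coordinate descent. NIPS, 2015.

[2] J. Eckstein and D. P. Bertsekas. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. Math. Program., 1992.

[3] X. Gao, Y. Xu and S. Zhang. Randomized primal-dual proximal block coordinate updates. arXiv:1605.05969.

[4] S. Cipolla and J. Gondzio. Random multi-block ADMM: an ALM based view for the QP case. arXiv:2012.09230.

[5] C. Chen, B. He, Y. Ye and X. Yuan. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. Math. Program., 2016.

[6] K. Xu and X. Wang. AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block. arXiv:2608.14396.

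[7] B. He, S. Xu and X. Yuan. Extensions of ADMM for separable convex optimization problems with linear equality or inequality constraints. Handbook of Numerical Analysis, 2023.

[8] M. Hong and Z.-Q. Luo. On the linear convergence of the alternating direction method of multipliers. Math. Program., 2017.

[9] D. Jakovetić, J. M. F. Moura and J. Xavier. Linear convergence rate of a class of distributed augmented Lagrangian algorithms. arXiv:1307.2482.

[10] S. X. Hu and G. Obozinski. SDCA-powered inexact dual augmented Lagrangian method for fast CRF learning. AISTATS, 2018.

[11] A. J. Hoffman. On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards, 1952.

[12] R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. Math. Oper. Res., 1976.

## Appendix A: Proofs

### A.1 Proof of the Lower Bound

The variables $x_j$, $j\ge3$, and their multipliers stay at zero, so we count only steps on $x_1,x_2$. Write $e=x_2-x_1$ and $u=2x_1-x_2=x_2-2e$. The four inequalities, or *walls*, are $\ell_i\le0$, where
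$$\ell_{1,2}=\pm(e+3hx_1)-3h,\qquad \ell_{3,4}=\pm(e-hx_1)-h.$$
Their weights are $\rho_1=\rho_2=\rho$ and $\rho_3=\rho_4=s$. The gradients are
$$\nabla u=(2,-1),\quad\nabla\ell_1=-\nabla\ell_2=(-1+3h,1),\quad\nabla\ell_3=-\nabla\ell_4=(-1-h,1).$$

The walls bound a parallelogram $P$ with vertices $(x_1,e)=\pm(1,0)$ and $\pm(\frac12,\frac32h)$. On $P$ we have $|u|\le1$ and $|e|\le\frac32h$. Edge 1 has $u\ge\frac12-\frac32h$, and edge 3 has $u\le\frac12-\frac32h$. Edges 1 and 4 meet at $u=1$, and edges 2 and 3 meet at $u=-1$.

With scaled multipliers $v=y_E/\eta$ and $\lambda_i=y_i/(\eta\sqrt{\rho_i})\ge0$, the subproblem is
$$F=\hat F/\eta=\tfrac12w^2+E,\qquad w=u+v,\qquad E=\tfrac12\sum_i\rho_ir_i^2,\qquad r_i=[\ell_i+\lambda_i]_+.$$
The multiplier update is $v\leftarrow w$, $\lambda_i\leftarrow r_i$. Each $\nabla_jF$ is $3\rho$-Lipschitz in $x_j$. The dynamics are symmetric under negating $(x,v)$ and exchanging walls $1\leftrightarrow2$ and $3\leftrightarrow4$.

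**Lemma 1** (Descent Amount). *Let a step $d$ of either rule lower $F$ by $\Delta$. Then $\Delta\ge\sigma d^2$. If the step increases $|w|$, then some wall $i$ is active at its start, has $\ell_i$ decreasing along it, and satisfies $\Delta\ge\sigma\rho_id^2/2$.*

*Proof.* A Newton step has $|d|\le|g|/H$, so $\Delta\ge\sigma Hd^2$. Here $H\ge1$, and $H\ge\rho_i/2$ for each active wall $i$. The full Newton step is a weighted average of the steps that would zero $w$ and each active $\ell_i+\lambda_i$. If no active $\ell_i$ decreases, the step therefore moves $w$ toward zero without passing it.

For the exact rule, $F$ is 1-strongly convex in each coordinate. If $|w|$ has increased, the slope of $\frac12w^2$ in the step direction is positive at the endpoint. It must be balanced by an active wall with decreasing $\ell_i$. That wall is active along the whole step, so $F$ is $(\rho_i/2)$-strongly convex there. ∎

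A *window* consists of three consecutive steps that use both coordinates.

**Lemma 2** (Small Gradient). *Let a window lower $F$ by $\Delta$, and let $\delta\in(0,\infty]$. Suppose its steps are shorter than $\beta\delta$, and each $\nabla_jF$ is $L$-Lipschitz in $x_j$ within distance $\delta$ of its iterates. Then one of its iterates has $\|\nabla F\|^2\le2L\Delta/(\sigma\beta)$.*

*Proof.* Consider one step, with initial derivative $g$, final derivative $g'$ and decrease $\Delta'$. Under the Newton rule, the first trial has length at least $|g|/L$, and every trial of length at most $\min(|g|/L,\delta)$ is accepted. Since $|d|<\beta\delta$, we get $|d|\ge\beta|g|/L$ and
$$\Delta'\ge\sigma\beta g^2/L.\tag{6}$$
If the step does not pass the minimizer on its line, then $|g'|\le|g|$. If it does, then
$$g'^2/(2L)\le F(\text{end})-\min_{\rm line}F\le|g||d|\le\Delta'/\sigma.$$
In both cases $g'^2\le2L\Delta'/(\sigma\beta)$. The exact rule also satisfies (6), with $g'=0$. Apply these bounds at the iterate between two consecutive steps on different coordinates. ∎

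**Lemma 3** (Rate Constant). *Program (3) satisfies (2) with $\gamma=O(K)$, for all $x$ and $y$.*

*Proof.* Let $w^*,r_i^*$ be the values at a minimizer of $F$. The function $\varphi(a)=\frac12[a]_+^2$ is convex with 1-Lipschitz derivative, so
$$\varphi(a)\ge\varphi(b)+\varphi'(b)(a-b)+\tfrac12(\varphi'(a)-\varphi'(b))^2.$$
Summing over the terms of $F$, and using $\rho_i\ge1$, gives
$$2(F-F^*)\ge(w-w^*)^2+\sum_i(r_i-r_i^*)^2.$$

The nonempty polyhedron $\{w=w^*,\ \ell_i+\lambda_i\le r_i^*\ \forall i\}$ consists of minimizers. By Hoffman's bound [11], the squared distance to it is at most $\theta$ times the squared violation, where $\theta\ge1$ depends only on the fixed vectors $\nabla u,\nabla\ell_i$. The squared distance is thus at most $2\theta(F-F^*)$, and convexity yields $\|\nabla F\|^2\ge(F-F^*)/(2\theta)$. The separate quadratic terms for $j\ge3$ satisfy the same inequality. Now (6), with $L=3\rho$, gives $\gamma=6\theta\rho/(\sigma\beta)$. ∎

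Call an inner loop *regular* if it has at most $4K$ steps, contains at least $K/4$ disjoint windows, and contains at least $\sqrt K/8$ disjoint windows among its first $\lceil\sqrt K\rceil$ steps.

Fix a constant $Y\ge8$ such that
$$\frac{(v-1.1)^2}4>\frac{360R(v+3)}{\sigma\beta}\qquad\text{for all }v\ge Y-2.\tag{7}$$
Call the state at the start of a loop *admissible* if
$$|u|\le1.1,\qquad|v|\le Y,\qquad\ell_i\le\lambda_i\ \ \forall i,\qquad\tfrac12\sum_i\rho_i\lambda_i^2\le3(|v|+3).$$

**Lemma 4** (One Inner Loop). *Let $K$ be sufficiently large. Suppose a regular loop starts from an admissible state and takes $u$ from $u_0$ to $u_1$.*

*(a) We have $|u_1|\le1.1$, and the next state is admissible provided $|v+u_1|\le Y$.*

*(b) If $|v|\le4$ and $u_0\ge0.7$, then $u_1\ge u_0-0.02$.*

*(c) If $v\ge Y-2$, or if $v\ge2$ and $u_0\le0.4$, then $u_1\le-0.9$.*

*Proof.* Asymptotic notation refers to $K\to\infty$, uniformly over admissible states and regular loops.

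*Location of the iterates.* Initially $r_i\le2\lambda_i$, so $E\le12(|v|+3)$. Hence $F=O(1)$ throughout the loop, and all $r_i$ and $\lambda_i$ are $O(s^{-1/2})$. Every iterate is therefore within $o(1)$ of $P$, and an active wall has $|\ell_i|=o(1)$. In particular $|u|\le1.1$, so $\frac12w^2$ varies by at most $2.2|v|+0.61$. The total decrease of $F$ is thus at most
$$D=15(|v|+3).$$

*Gradient bounds.* Opposite walls cannot both be active. The active gradients are therefore linearly independent, and the identity $\nabla F=w\nabla u+\sum_i\rho_ir_i\nabla\ell_i$ gives
$$E=O\big((\|\nabla F\|^2+1)/s\big).\tag{8}$$
We also claim that
$$w>0\ \Longrightarrow\ \|\nabla F\|\ge w/2\quad\text{or}\quad u=-1+o(1).\tag{9}$$
If the active set lies in $\{1,3\}$ or in $\{2,4\}$, then $\nabla E$ is a multiple of $(-1+a,1)$ for some $|a|\le3h$. In that case $\langle\nabla F,(1,1-a)\rangle=(1+a)w$. If the active set is $\{1,4\}$, then $\langle\nabla F,(1,1)\rangle\ge w$. If it is $\{2,3\}$, then $u=-1+o(1)$. This proves (9).

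*Near monotonicity.* Some window among the first $\lceil\sqrt K\rceil$ steps lowers $F$ by at most $8D/\sqrt K$. By Lemma 2 with $L=3\rho$ and $\delta=\infty$, it contains an iterate $x'$ with $\|\nabla F(x')\|^2=O(\sqrt K)$. Then (8) gives $E(x')=o(1)$.

By Lemma 1 and Cauchy–Schwarz, the steps before $x'$ that increase $|w|$ have total length $O\big((\sqrt KD/s)^{1/2}\big)=o(1)$. After $x'$, descent gives $w^2\le w(x')^2+2E(x')$. Hence, with $w_0=u_0+v$,
$$|w|\le|w_0|+o(1)\quad\text{throughout the loop}.\tag{10}$$

*Part (a).* Descent from $x'$ shows that the final value of $E$ is at most $2.2|v|+1\le3(|v+u_1|+3)$. The new multipliers are $r_i\ge\ell_i$. These are the remaining conditions for admissibility.

*Part (b).* If $w_0\le0.009$, then (10) gives $u_1-u_0\ge-|w_0|-w_0-o(1)\ge-0.02$.

Let $w_0>0.009$, and suppose that some step first takes $u$ below $u_0-0.009$. This step and all earlier ones start with $w>0$ and $u>0.69$, and hence with wall 3 inactive. Any of them that lowers $x_2$ increases $|w|$, and the wall supplied by Lemma 1 must be wall 1. By Cauchy–Schwarz, the total decrease of $x_2$ is at most
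$$\sqrt{4K\cdot\frac{2D}{\sigma\rho}}\le\sqrt{\frac{840}{\sigma R}}<0.001.$$
Since $u=x_2-2e$, the value of $u$ has fallen by at most $0.001+6h+o(1)<0.009$, a contradiction.

*Part (c).* In both cases $w\ge0.9$ at every iterate. Choose a window with decrease at most $4D/K$. By Lemma 1 its steps have length $o(1)$. By Lemma 2 it contains an iterate $\bar x$ with
$$\|\nabla F(\bar x)\|^2\le360R(v+3)/(\sigma\beta).$$
Then $E(\bar x)=o(1)$ by (8), and descent gives $u_1\le u(\bar x)+o(1)$. It suffices to show $u(\bar x)\le-0.95$. For $v\ge Y-2$ this follows from (7) and (9).

In the other case, suppose $u(\bar x)>-0.95$. By (10), $\bar x$ is within $o(1)$ of the compact set $P\cap\{-0.95\le u\le0.4\}$. On this set wall 1 is never tight, and wall 3 is never tight together with another wall. By compactness there is a constant $\delta>0$ such that one of the following holds in the ball of radius $2\delta$ about $\bar x$.

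*Case 1: only wall 3 can be active.* Lemma 2 applies with $L=O(s)$. It gives an iterate of the window with $\|\nabla F\|^2=O(s/K)=o(1)$, contradicting (9).

*Case 2: only walls 2 and 4 can be active.* The vectors $\nabla u,\nabla\ell_2,\nabla\ell_4$ all have signs $(+,-)$. Thus no partial derivative vanishes at an iterate of the window, which rules out exact steps.

A Newton step lowers both $\ell_2$ and $\ell_4$, so within the ball the curvature in its direction never exceeds $H$. Every trial of length at most $\delta$ is therefore accepted. As the step taken has length $o(1)$, it is the full Newton step. Its final derivative is nonzero, so it must deactivate a wall. Each of the three steps thus deactivates a wall and activates none. This is impossible with two walls. ∎

**Proof of Theorem 1.** Lemma 3 gives the rate constant. Suppose that all loops are regular, and recall that $v_{t+1}=v_t+u_{t+1}$. Consider an admissible state with
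$$u\ge0.9,\qquad-2<v\le0,\tag{11}$$
such as the initial state. The iterates pass through three stages.

1. By Lemma 4(b), $v$ exceeds $4$ within nine updates, and $u\ge0.72$ up to that time.
2. As long as $u>0.4$, the value of $v$ rises by more than $0.4$ per update. By Lemma 4(c), an iterate with $u\le0.4$ occurs at the latest one update after $v$ reaches $Y-2$. At the first such iterate, $v>4-1.1>2$.
3. By Lemma 4(c) again, each further update that starts with $v\ge2$ ends with $u\le-0.9$. We therefore reach a state with $u\le-0.9$ and $0.9\le v<2$.

Throughout these stages $|v|\le Y$, so Lemma 4(a) keeps every state admissible. The last state satisfies the mirror image of (11), and the argument repeats forever. Every iterate has $|u|>0.4$ or $|v|\ge2$, which is (4). Since $u\ge0.9$ and $u\le-0.9$ both occur infinitely often, neither $x^t$ nor $y^t$ converges.

With permutations, a loop has $2K$ steps and any three consecutive steps form a window. Every loop is then regular, proving (a).

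Under uniform sampling, the number of steps on $x_1,x_2$ is binomial with mean $2K$, and successive disjoint triples are independently windows with probability $3/4$. By Chernoff bounds, a loop is regular except with probability $e^{-c_0\sqrt K}$. A union bound proves (b). ∎

### A.2 Proof of Exponential Divergence

Since $b=0$, rescaling the primal variables by $\eta$ reduces to $\eta=1$. Write $z=x_1$ and $\omega=-y_E$.

*Reduction to a planar map.* Let $\mu_1$ be $\sqrt\rho$ times the multiplier of the weighted row $x_1\le x_2$, and let $\mu_2$ be the multiplier of $2x_1\le x_2$. The $x_2$-step is the unique solution of
$$[\mu_1+\rho(z-x_2)]_++[\mu_2+2z-x_2]_+=1.$$
The multiplier update replaces each $\mu_i$ by a convex combination of itself and its bracket, so $\mu_i\in[0,1]$ at all times. Both brackets are at most 1 and one is positive, so $|x_2-\max(z,2z)|\le1$. The same holds for $x_3$ and its two multipliers, with $\min(z,2z)$. The initial point also satisfies these bounds.

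Let $\phi(z,\omega)$ be the root of the strictly increasing function
$$f(\xi)=\xi-\omega+\rho[\xi-z^+]_++2[2\xi-z^+]_+-\rho[z^--\xi]_+-2[z^--2\xi]_+,$$
where $z^+=\max(z,2z)$ and $z^-=\min(z,2z)$. The true derivative in the $x_1$-step has the same form, with each bracket shifted by at most 2. It lies between $f(\xi-2)$ and $f(\xi+2)$, so its unique root is within 2 of $\phi(z,\omega)$. The same comparison shows that $\phi$ is Lipschitz. It is also odd and positively homogeneous.

Define $\Psi(z,\omega)=(z',\omega-\tau z')$, where $z'$ is obtained by applying $\phi(\cdot,\omega)$ to $z$ a total of $K$ times. The true states $S_t=(z_t,\omega_t)$ then satisfy
$$\|S_{t+1}-\Psi(S_t)\|\le C_1\tag{12}$$
for a constant $C_1$ independent of $t$ and $X$.

**Lemma 5** (Amplification). *Every nonzero orbit of $\Psi$ is unbounded.*

*Proof.* Let $z\le\omega$. We have $f(z)=z-\omega$, and to the right of $z$ the slope of $f$ lies in $[1,\rho+5]$. The slope exceeds $\rho$ if $z\le0$. If $z\ge0$, then $f(2z)=6z-\omega$. Hence
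$$z+\frac{\omega-z}{\rho+5}\le\phi\le\omega,\qquad \phi\le z+\frac{\omega-z}\rho\ \text{ if }z\le0,\qquad\phi\ge2z\ \text{ if }0\le z\le\frac\omega6.\tag{13}$$

A *turning state of amplitude $a>0$* has $z=-a$ and $-a\le\omega\le0$, or is the negative of such a state. Start from one with $z=-a$.

1. Let $T=\lceil42/\tau\rceil\le43/\tau$. While $z\le0$, both $z$ and $\omega$ are nondecreasing and $z\le\omega$. By induction, during the first $T$ updates we have $\omega-z\le44a$, and $z$ advances by at most $44KTa/\rho<a/2$ in total. After these updates, $\omega\ge-a+T\tau a/2\ge20a$.
2. While $z\le0$, each pass advances it by at least $\omega/(\rho+5)$. Some pass therefore makes $z$ positive. Let $V\ge20a$ be the value of $\omega$ in that pass.
3. While $0<z\le V/8$, each pass at least doubles $z$. Indeed, by induction the updates since the crossing have lowered $\omega$ by at most $z+z/2+\dots\le V/4$, so $\omega\ge6z$. Hence some pass ends with $V/8<z\le\omega$.
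4. While $0<z\le\omega$, passes do not lower $z$, and each update lowers $\omega$ by $\tau z$. At the first update that produces $\omega<z$, we still have $\omega\ge(1-\tau)z\ge0$.

The result is a turning state of amplitude greater than $V/8\ge2.5a$.

Finally, any nonzero state can be assumed by symmetry to have $z\le\omega$. If $\omega\le0$, it is a turning state. If $z\le0<\omega$, it reaches one through stages 2–4. If $z>0$, it reaches one through stage 4. ∎

**Proof of Theorem 2.** By Lemma 5 and compactness of the unit circle, there is an $N$ such that each unit vector $S$ has $\|\Psi^j(S)\|>3$ for some $1\le j\le N$. No nonzero orbit reaches zero, so
$$\nu=\min\{\|\Psi^j(S)\|:\|S\|=1,\ 0\le j\le N\}>0.$$
By (12) and Lipschitz continuity, there is a $C_2$ with $\|S_{t+j}-\Psi^j(S_t)\|\le C_2$ for all $j\le N$.

Suppose $\|S_t\|\ge2C_2/\nu$. By homogeneity, the norm doubles within $N$ updates and stays at least $\nu\|S_t\|/2$ until then. For $X\ge2C_2/\nu$, it follows that $\|S_t\|\ge(\nu/4)\,2^{t/N}X$ for all $t$. ∎

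### A.3 Proof of the Upper Bound

Dividing $c$ and $y$ by $\eta$ reduces to $\eta=1$. Let $r$ be the constraint residual including slacks, and let $q(y)$ be the minimum of $c^Tx+y^Tr+\frac12\|r\|^2$ over the primal and slack variables. Let $\psi$ be the polyhedral dual objective in minimization form, equal to $+\infty$ at infeasible points.

We use the standard facts [12] that
$$-q(y)=\min_{y'}\ \psi(y')+\tfrac12\|y'-y\|^2,$$
and that $\nabla q(y)=\mathrm{prox}_\psi(y)-y$ is 1-Lipschitz and equals the residual of any exact subproblem solution.

The subdifferential $\partial\psi$ takes finitely many values, all closed sets. So there is a $\zeta>0$ such that every subgradient at a nonoptimal point has norm at least $\zeta$. Put $a=\frac12\|\nabla q(y)\|^2$, which is at most $q^*-q(y)$. Either $\mathrm{prox}_\psi(y)$ is optimal and $a=q^*-q(y)$, or $a\ge\zeta^2/2$.

Let $G$ and $G'$ be the subproblem gaps before and after one inner loop, and let $r$ be its final residual. Strong convexity in the residual gives $\|r-\nabla q(y)\|^2\le2G'$. Therefore $\|r\|^2\le4a+4G'$, and
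$$q(y+r)-q(y)\ge\langle\nabla q(y),r\rangle-\tfrac12\|r\|^2\ge a-G'.$$
The multiplier update raises the augmented Lagrangian by $\|r\|^2$, and re-optimizing the slacks can only lower it. The gap at the start of the next loop thus satisfies
$$G^+\le G'+\|r\|^2-(a-G')\le3a+6G'.$$

By (2), $\mathbb E G'\le e^{-4}G\le G/24$. The potential $\Phi=q^*-q(y)+G/6$ therefore obeys
$$\mathbb E[\Phi_{t+1}\mid\text{past}]\le\Phi_t-\tfrac12(a+G/6)\le\Phi_t-\tfrac12\min(\Phi_t,\zeta^2/2).$$

Let $B=\max(2\Phi_0/p,\zeta^2/2)$. As a nonnegative supermartingale, $\Phi_t$ ever exceeds $B$ with probability at most $p/2$. Moreover,
$$\mathbb E\big[\Phi_T\,\mathbf 1\{\Phi_t\le B\ \ \forall t<T\}\big]\le\Big(1-\frac{\zeta^2}{4B}\Big)^T\Phi_0.$$
By Markov's inequality, some $T=O(\log(1/\epsilon))$ gives $\Phi_T<\frac12\min(\epsilon,\zeta)^2$ with probability at least $1-p$. On that event $\mathrm{prox}_\psi(y^T)$ is optimal and lies at distance $\sqrt{2a}<\epsilon$ from $y^T$. ∎
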